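# Information Set Monte Carlo Tree Search Converges to Equilibrium with a Local Selection Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Information Set Monte Carlo Tree Search (ISMCTS) places a bandit algorithm at every information set and passes it nothing but the final payoff of each simulation. To our knowledge, no selection rule has been proved to make this scheme converge to a Nash equilibrium. This paper gives such a rule for finite-horizon two-player zero-sum games with perfect recall. A node uses only its own actions and payoffs, its depth, and the horizon. Like Cömer et al. (2025), we separate the selection made at a node from the random transition after it, which here includes the play of every other node. We prove that the current strategies approach equilibrium almost surely at a polynomial rate, that all their limit points are sequential equilibria, and that the root value concentrates polynomially. With a fixed exploration rate, they reach an approximate equilibrium at a rate arbitrarily close to $n^{-1/6}$, whatever the depth.

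## Introduction

ISMCTS (Cowling, Powley, and Whitehouse 2012) carries Monte Carlo Tree Search (Kocsis and Szepesvári 2006) over to games with hidden information. Much of its appeal lies in how little it needs. A simulation is played to the end, and each information set on the way records the outcome. No beliefs, reach probabilities or importance weights are computed.

Suppose that we run it on a small poker game. One node learns how often to bluff with a weak hand, and another learns how often to bet with a strong one. Equilibrium requires a particular ratio between the two frequencies, yet neither node sees the other. Can such nodes find the ratio from their own payoffs?

The evidence so far has been discouraging. The Upper Confidence Bound rule (UCB) can miss the equilibrium of a one-stage game (Shafiei, Sturtevant, and Schaeffer 2009). In experiments, ISMCTS can become more exploitable as it searches longer (Lisý 2014; Lisý, Lanctot, and Bowling 2015). Kovařík and Lisý (2020) proved that no-regret selection is insufficient even when simultaneous moves are the only hidden information. Their positive results either change the backup or assume a property of the selection rule that they verify only empirically. The open problem is whether any selection rule makes ISMCTS converge with its backup unchanged.

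We show that one does. Part of our analysis resembles that of Cömer et al. (2025), who split a node into a selection layer and a transition layer with fixed probabilities, and who tune the search depth by depth. We let all strategies move slowly, so that over short periods the rest of the game acts on each node as such a transition layer. We then let deeper nodes move faster than shallower ones. This yields a single potential function that decreases for the whole tree.

After fixing notation, we state the rule and the theorem and outline the proof. We then turn to consequences, including a lower bound, and to earlier work. Complete proofs are in the appendix.

## Preliminaries

### Games with Imperfect Information

A game is a finite tree with $H$ stages. Chance draws the initial history. At each stage, both players observe their own information sets and act simultaneously, and chance draws the next history. At the end, player 1 receives $X\in[0,1]$ and player 2 receives $1-X$. Alternating moves and early endings are modeled by information sets with one action.

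An information set $I$, also called a node, has an owner, a stage $h(I)\in[H]$, and $K_I$ actions. A profile $\pi$ assigns to each node a distribution $\pi_I$ on its actions. We write $u(\pi)=\mathbb E_\pi X$, and $v$ for the minimax value.

### Information Set Monte Carlo Tree Search (ISMCTS)

We study the multiple-observer form, in which each player acts from its own information sets. A simulation plays the game once from the start. Each node reached chooses an action by its *selection rule* and afterwards receives its owner's final payoff. It learns nothing else. In particular, it does not know how many simulations have passed since its last visit.

We denote by $\pi_n$ the profile played in simulation $n$, and by $\overline X_n$ the mean payoff of player 1 over the first $n$ simulations.

### Regret and Regret Concentration

For a completely mixed profile, let $r_I(\pi)$ be the probability of reaching $I$. Let $Q_I(\pi)\in[0,1]^{K_I}$ list the owner's expected payoffs, conditional on reaching $I$ and choosing each action. The *local regret* and the *Nash gap* are

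$$
\mathrm{Reg}(\pi)=\max_I\Big[\max_aQ_I(\pi)(a)-\langle\pi_I,Q_I(\pi)\rangle\Big],\qquad
\mathrm{Gap}(\pi)=\max_{\sigma^1}u(\sigma^1,\pi^2)-\min_{\sigma^2}u(\pi^1,\sigma^2).
$$

Local regret is the stronger measure, because it also demands good play at rarely reached nodes. Under the assumptions below, $\mathrm{Gap}\le 2H\,\mathrm{Reg}$ (Lemma 1).

As in Shah, Xie, and Xu (2020), the root value *concentrates polynomially* if there are constants $\beta,\xi>0$ and $\eta<1$ such that $\mathbb P(|n\overline X_n-nv|\ge n^\eta z)\le\beta/z^\xi$ for all $n,z\ge1$.

## Theoretical Analysis

With perfect information, the value of a node depends only on its subtree, so guarantees can be passed from the leaves to the root. Hidden information breaks this induction. The value of a deep node depends on a belief, and that belief is determined by the nodes above it.

**The Bandit Problem at an Information Set:** Pulling arm $a$ at $I$ triggers a random transition. It consists of the hidden history, the opponent's action, and all later play. If the profile were frozen, this would be a transition with fixed probabilities and mean payoff $Q_I(\pi)(a)$. Our rule keeps the search close to that situation.

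**Selection Rule:** Fix parameters

$$
0<\gamma<1,\qquad 0<\delta<\frac1{24H},\qquad 0\le g\le\frac{\delta}{8H},
$$

and set

$$
\gamma_k=\gamma k^{-g},\qquad \tau_k=k^{-1/6},\qquad \alpha_{h,k}=k^{-1+(H+h)\delta}.
$$

Node $I$ stores a distribution $\pi_I$, initially uniform. For an arm $a$ that has been pulled $m$ times, let $q_I(a)$ be the mean of its last $\lceil m^{2/3}\rceil$ payoffs, or $0$ if $m=0$. On its $k$-th visit, the node draws an action from $\pi_I$, performs the update

$$
\pi_I\leftarrow\pi_I+\alpha_{h(I),k}\Big[(1-\gamma_k)\,\mathrm{softmax}(q_I/\tau_k)+\frac{\gamma_k}{K_I}\mathbf 1-\pi_I\Big],\tag{1}
$$

and then records the payoff of the simulation.

**Assumptions:** We require two properties of the game.

1. (**Stages**): All histories in an information set belong to the same stage.
2. (**Perfect recall**): All histories in an information set share the owner's earlier information sets and actions.

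Histories to which chance gives probability zero are deleted. We assume neither a unique equilibrium nor a gap between action values.

**Theorem 1.** *Run ISMCTS with rule (1) on a game satisfying assumptions 1 and 2. There is a constant $C$, depending only on the game and the parameters, for which the following hold for all $n\ge1$.*

1. *(Fixed exploration): If $g=0$, then with probability at least $1-Ce^{-n^\delta}$,*
$$\mathrm{Reg}(\pi_n)\le\gamma+Cn^{-1/6+4H\delta}.$$

2. *(Convergence): Let $\delta=\frac1{25H}$, $g=\frac1{200H^2}$ and $\kappa=\frac1{250H^2}$. With probability at least $1-Ce^{-n^\delta}$,*
$$\mathrm{Reg}(\pi_n)\le Cn^{-\kappa}.$$
*Almost surely, $\mathrm{Gap}(\pi_n)=O(n^{-\kappa})$ and every limit point of $(\pi_n)$ is the strategy profile of a sequential equilibrium.*

3. *(Concentration): With the parameters of part 2, for every $\xi>0$ there is a $\beta$, independent of $n$, such that for all $z\ge1$,*
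$$\mathbb P\big(|n\overline X_n-nv|\ge n^{1-\kappa}z\big)\le\frac{\beta}{z^\xi}.$$

## Proof Sketch of Theorem 1

**Key Idea:** We first analyze selection as if every node knew the current means of its transitions. We then show that the recorded payoffs supply those means accurately enough.

**Step 1: Selection Phase.** A node moves at an expected speed $\lambda_I$, its step size times its reach probability. Let $G_I$ be a smoothed version of the owner's gain from improving at $I$ alone, and consider $L=\sum_I\lambda_IG_I$. The node's own movement contributes about $-\lambda_I^2G_I$ to the drift of $L$. Interactions between opposing nodes cancel because the game is zero-sum. By perfect recall, an interaction between two nodes of the same player is proportional to the gain at the deeper one. That node moves faster, so its own contribution absorbs the interaction. It also absorbs the change in its speed (Lemma 2).

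**Step 2: Transition Phase.** Pull counts concentrate, so the payoffs in each window are recent. The transition probabilities barely change over that period. Each window mean is therefore close to the current action value (Lemma 3).

**Step 3: Combining Results.** Inserting the estimates of Step 2 into the drift of Step 1 shows that $L$ contracts, up to small errors and a martingale term.

**Conclusion:** Every summand of $L$ is nonnegative. A bound on $L$ therefore controls the local regret at all nodes at once.

## Practical Implications

An implementation of ISMCTS needs only a new selection rule, and it should return the stored distributions $\pi_I$. For simultaneous-move games, Theorem 1 gives convergence to subgame-perfect play with the standard backup.

With fixed exploration, the exponent in part 1 can be made as close to $1/6$ as desired, and the limiting Nash gap is at most $2H\gamma$. Removing this residual gap in part 2 costs an exponent that shrinks with depth. For local regret, some such loss is unavoidable, even if nodes may communicate.

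**Proposition 1.** *Let $H\ge2$ and $\kappa>1/(H-1)$. No procedure that plays $\pi_n$ in simulation $n$, and learns the payoff distributions only from its simulations, achieves $\mathrm{Reg}(\pi_n)=O(n^{-\kappa})$ almost surely in every game with $H$ stages.*

Our constants are not optimized and grow quickly with $H$. We make no claim about performance at practical budgets.

## Related Work

Shah, Xie, and Xu (2020) established polynomial concentration for tree search, and Cömer et al. (2025) treated transitions with fixed probabilities. With the latter we share the division into two layers and the separate control of counts and payoffs.

Lisý et al. (2013) and Kovařík and Lisý (2020) proved convergence in simultaneous-move games when averages are backed up. For general hidden information, Lisý (2014) and Heinrich and Silver (2015) studied alternative selection rules experimentally. Convergent sampling methods include Monte Carlo counterfactual regret minimization (Lanctot et al. 2009), its online form (Lisý, Lanctot, and Bowling 2015), and mirror descent (Kozuno et al. 2021; Bai et al. 2022). Their averaged strategies converge faster than our iterates, but they use importance weights computed along the path. For last-iterate rates under bandit feedback in matrix and Markov games, see Fiegel et al. (2026) and Zhang (2026).

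Update (1) is an actor–critic form of smoothed fictitious play, as in Leslie and Collins (2006). Related rules were analyzed in games with observed states by Pérolat, Piot, and Pietquin (2018) and Chen et al. (2023). Summing smoothed best-response gains is a classical Lyapunov argument for matrix games (Hofbauer and Hopkins 2005).

The closest result is that of Liu, Farina, and Ozdaglar (2025), to whom we owe the idea of step sizes that increase with depth. Their method avoids importance weights along the path. However, it adds regularization terms from other nodes to the returns, and with sampled feedback it guarantees a best iterate for a regularized game. Kalogiannis and Farina (2025) obtain last-iterate guarantees for alternating regularized policy gradients. Daskalakis, Foster, and Golowich (2020) analyze independent policy gradients with observed states and obtain a guarantee for one player. Theorem 1 uses unmodified payoffs and local counts, treats both players alike, and gives almost sure convergence of the played strategies to the set of sequential equilibria.

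## Discussion and Conclusion

The backup of ISMCTS carries enough information to solve zero-sum games with hidden information. It suffices that strategies change slowly and that deeper nodes adapt faster.

The result has three limits. First, simulations start from the initial distribution of the game, so we do not address restarting the search in the middle of a match. Second, the rule uses the stage of a node and the horizon. We do not know whether a rule that ignores depth, as in the setting of Kovařík and Lisý, can give the same guarantee, and we prove nothing about Exp3 or regret matching. Third, we locate the best exponent for local regret only between the orders $1/H^2$ and $1/H$.

## Appendix A: List of Symbols

### Latin

| Symbol | Meaning |
|---|---|
| $A_h$ | $n^{-1+(H+h)\delta}$, the scale of the step size at stage $h$ |
| $C,c$ | Positive constants depending only on the game and the parameters; they may change between lines |
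| $D_IF[x]$ | Derivative of $F$ with respect to $\pi_I$ in a direction $x$ whose entries sum to zero |
| $\mathcal F_t$ | The $\sigma$-field generated by the first $t-1$ simulations |
| $k_I(t)$ | One plus the number of visits to $I$ before simulation $t$ |
| $P$ | $n^{2Hg}$, so that $1\le P\le n^{\delta/4}$ |
| $q_I(t)$ | The estimates at $I$ before simulation $t$ |
| $s_I$ | $+1$ if player 1 owns $I$, and $-1$ otherwise |
| $W_I$ | $r_IQ_I$ |

### Greek

| Symbol | Meaning |
|---|---|
| $\alpha_I,\gamma_I,\tau_I$ | $\alpha_{h(I),k_I}$, $\gamma_{k_I}$ and $\tau_{k_I}$ for given counts $k=(k_I)$ |
| $\lambda_I$ | $\alpha_Ir_I$, the expected speed of $I$ |
| $\Pi_n$ | The convex set of profiles with $\pi_I(a)\ge\gamma_n/K_I$ for all $I,a$ |

## Appendix B: Proof of Theorem 1

Fix $n$. We may assume that $n$ exceeds a constant, since smaller values are covered by enlarging $C$.

### Structure of the Game

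The functions $u$, $r_I$ and $W_I$ are polynomials in $\pi$. They are affine in each $\pi_J$, because a play meets each node at most once. We use three facts.

**(F1)** Neither $r_I$ nor $W_I$ depends on $\pi_I$, and $D_Iu[x]=s_I\langle x,W_I\rangle$. Indeed, the owner's expected payoff is $\langle\pi_I,W_I\rangle$ plus the contribution of plays that avoid $I$.

**(F2)** The reach $r_I$ depends only on nodes at stages before $h(I)$. If $x$ is a difference of two distributions, then $|D_Jr_I[x]|\le1$, since $r_I$ is affine in $\pi_J$ with values in $[0,1]$.

**(F3)** Let $I\ne J$ have the same owner, with $h(I)\le h(J)$. By perfect recall, either no history in $J$ passes through $I$, or all of them pass through $I$ with the same action $a$. In the first case, which includes $h(I)=h(J)$, neither $r_J$ nor $W_J$ depends on $\pi_I$. In the second case, both are proportional to $\pi_I(a)$.

**Lemma 1.** *Every completely mixed profile satisfies $|u(\pi)-v|\le\mathrm{Gap}(\pi)\le2H\,\mathrm{Reg}(\pi)$.*

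*Proof.* Both $u(\pi)$ and $v$ lie between the two terms that define the gap, which gives the first inequality.

For the second, replace $\pi^1$ by a strategy $\sigma^1$ one stage at a time, starting from stage 1. By (F3), changing the owner's earlier play leaves $Q_I$ unchanged wherever $I$ is still reached. Hence

$$
u(\sigma^1,\pi^2)-u(\pi)=\sum_{I:\,s_I=1}r_I(\sigma^1,\pi^2)\,\langle\sigma^1_I-\pi_I,Q_I(\pi)\rangle .
$$

The reach probabilities at each stage sum to one, so this is at most $H\,\mathrm{Reg}(\pi)$. The same argument applies to player 2. ∎

Since $\alpha_{h,k}\le1$ and $\gamma_k$ is nonincreasing, induction on (1) shows that at all times

$$
\pi_I(a)\ge\gamma_I/K_I\quad\text{for all }I,a.\tag{2}
$$

In particular, $\pi_t\in\Pi_n$ for $t\le n$. A play contains $2H$ actions. There is therefore a constant $c_0\in(0,1]$ such that on $\Pi_n$,

$$
r_I(\pi)\,\pi_I(a)\ge p:=c_0/P\quad\text{for all }I,a.\tag{3}
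$$

Call a pair $(\pi,k)$ *admissible* if (2) holds and $pn/16\le k_I\le n$ for every $I$. For such a pair, $\pi\in\Pi_n$ and

$$
A_{h(I)}\le\alpha_I\le CPA_{h(I)},\qquad n^{-1/6}\le\tau_I\le CPn^{-1/6}.\tag{4}
$$

Put $\bar\alpha=CPA_H$, with the constant from (4), and $\underline\lambda=pA_1$. Then $\underline\lambda\le\lambda_I\le\alpha_I\le\bar\alpha$. Moreover, (3) and (4) separate the speeds of different stages:

$$
h(I)<h(J)\quad\Longrightarrow\quad\frac{\lambda_I}{p\,\lambda_J}\le CP^3n^{-\delta}\le Cn^{-\delta/4}.\tag{5}
$$

### Selection with Exact Action Values

For given counts, define

$$
\Phi_I(q)=(1-\gamma_I)\,\tau_I\log\sum_ae^{q(a)/\tau_I}+\frac{\gamma_I}{K_I}\sum_aq(a).
$$

The bracket in (1) equals $\nabla\Phi_I(q_I)-\pi_I$, and $\|\nabla^2\Phi_I\|\le1/\tau_I$. Set

$$
\phi_I=\Phi_I(Q_I)-\langle\pi_I,Q_I\rangle,\qquad G_I=r_I\phi_I,\qquad L(\pi,k)=\sum_I\lambda_IG_I=\sum_I\alpha_Ir_I^2\phi_I .
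$$

We have

$$
\Phi_I(q)\ge(1-\gamma_I)\max_aq(a)+\frac{\gamma_I}{K_I}\sum_aq(a),
$$

and the right side is the maximum of $\langle\pi_I,q\rangle$ subject to (2). Thus (2) implies

$$
\phi_I\ge0,\qquad\max_aQ_I(a)-\langle\pi_I,Q_I\rangle\le\phi_I+\gamma_I.\tag{6}
$$

Let $d_I=\nabla\Phi_I(Q_I)-\pi_I$. If all estimates were exact, the expected update would be $f=(\lambda_Id_I)_I$. We write $DF[f]=\sum_J\lambda_JD_JF[d_J]$, with the counts held fixed.

**Lemma 2.** *For large $n$, every admissible pair satisfies*

$$
DL[f]\le-\tfrac12\underline\lambda L+C\bar\alpha^2Pn^{-1/6}.
$$

*Proof.* Let $e_I=\Phi_I(Q_I)-\langle\nabla\Phi_I(Q_I),Q_I\rangle$. This is $(1-\gamma_I)\tau_I$ times the entropy of $\mathrm{softmax}(Q_I/\tau_I)$, so $0\le e_I\le CPn^{-1/6}$. The definitions give

$$
\langle d_I,W_I\rangle=G_I-r_Ie_I.\tag{7}
$$

For $I\ne J$, let $M_{IJ}=M_{JI}$ be the mixed second derivative of $u$ in the fixed directions $d_I$ and $d_J$. Differentiating $G_I=r_I\Phi_I(W_I/r_I)-\langle\pi_I,W_I\rangle$ and using (F1) and (7), we obtain

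$$
\begin{aligned}
D_IG_I[d_I]&=-G_I+r_Ie_I,\\
D_JG_I[d_J]&=\langle d_I,D_JW_I[d_J]\rangle+e_ID_Jr_I[d_J]=s_IM_{IJ}+e_ID_Jr_I[d_J]\qquad(J\ne I).
\end{aligned}
$$

By (F2), the terms containing $e_I$ contribute at most $C\bar\alpha^2Pn^{-1/6}$ to $DL[f]$. Therefore

$$
DL[f]\le-\sum_I\lambda_I^2G_I+\underbrace{\sum_{\{I,J\}}(s_I+s_J)\lambda_I\lambda_JM_{IJ}}_{\text{(I)}}+\underbrace{\sum_JG_J\,D\lambda_J[f]}_{\text{(II)}}+C\bar\alpha^2Pn^{-1/6},
$$

where (I) runs over unordered pairs of distinct nodes.

*Term (I).* Pairs with different owners have $s_I+s_J=0$. Pairs with the same owner and stage have $M_{IJ}=0$ by (F3). For the same owner and $h(I)<h(J)$, (F1) and (F3) show that $M_{IJ}$ is either zero or

$$
s_J\,\frac{d_I(a)}{\pi_I(a)}\,\langle d_J,W_J\rangle
$$

for one action $a$. By (3) and (7), $|M_{IJ}|\le(G_J+e_J)/p$. Now (5) gives

$$
\text{(I)}\le Cn^{-\delta/4}\sum_J\lambda_J^2(G_J+e_J).
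$$

*Term (II).* By (F2), (3) and (5),

$$
|D\lambda_J[f]|\le\alpha_J\sum_{h(I)<h(J)}\lambda_I\le\frac{\lambda_J}{p}\sum_{h(I)<h(J)}\lambda_I\le Cn^{-\delta/4}\lambda_J^2 .
$$

All $G_J$ are nonnegative by (6). For large $n$, the two terms together are thus at most $\frac12\sum_J\lambda_J^2G_J+C\bar\alpha^2Pn^{-1/6}$. Finally, $\sum_J\lambda_J^2G_J\ge\underline\lambda L$. ∎

### Transitions with Slowly Changing Probabilities

**Lemma 3.** *For large $n$, with probability at least $1-Ce^{-n^\delta}$, the pair $(\pi_t,k(t))$ is admissible for all $t\in[n/4,n]$, and*

$$
\|q_I(t)-Q_I(\pi_t)\|_\infty\le CP^3n^{-1/3+2H\delta}\quad\text{for all }I\text{ and all }t\in[n/2,n].
$$

*Proof.* We bound the pull counts, the payoff noise and the drift in turn.

*Counts.* Let $\ell=\lceil4n^{2/3}/p\rceil$, which is at most $n/8$ for large $n$. By (3), each arm is pulled in simulation $t\le n$ with conditional probability at least $p$. Its number of pulls in $\ell'$ consecutive simulations therefore stochastically dominates a binomial variable with parameters $\ell'$ and $p$.

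For $\ell'\ge\ell$, Chernoff's bound shows that there are at least $p\ell'/2$ pulls, except with probability $e^{-p\ell'/8}\le e^{-n^{2/3}/2}$. Take a union bound over all arms and all such intervals in $[n]$. On the resulting event, every arm has at least $pn/16$ pulls before any time $t\ge n/4$, which proves admissibility. In addition, any $\ell$ consecutive simulations contain at least $2n^{2/3}$ pulls of each arm. For $t\in[n/2,n]$, the payoffs used in $q_I(t)$ thus come from simulations in $[t-\ell,t-1]$.

*Payoffs.* Fix an arm $(I,a)$ and let $t_j$ be the simulation of its $j$-th pull. Let $Y_j$ be the recorded payoff minus $Q_I(\pi_{t_j})(a)$, with $Y_j=0$ if there is no such pull. Given $\mathcal F_t$ and the event that the arm is pulled in simulation $t$, the payoff has mean $Q_I(\pi_t)(a)$. Hence $(Y_j)$ is a martingale difference sequence with $|Y_j|\le1$.

By the Azuma–Hoeffding inequality, the mean of $w$ consecutive terms exceeds $n^\delta/\sqrt w$ in absolute value with probability at most $2e^{-n^{2\delta}/2}$. Take a union bound over all arms and all index intervals in $[n]$. The windows in use at times $t\in[n/2,n]$ have length $w\ge(pn/16)^{2/3}$, so their noise is at most $CPn^{-1/3+\delta}$.

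*Drift.* On $\Pi_n$, the derivative of $Q_I=W_I/r_I$ has norm at most $C/r_I\le CP$. From time $n/4$ on, the profile moves by at most $C\bar\alpha$ per simulation. Over $\ell$ simulations, $Q_I$ therefore changes by at most

$$
CP\ell\bar\alpha\le CP^3n^{-1/3+2H\delta}.
$$

Adding noise and drift gives the estimate. The total failure probability is at most $Cn^2e^{-n^{2\delta}/2}\le Ce^{-n^\delta}$. ∎

### Combining the Layers

*Proof of Theorem 1.* We first bound the derivatives of $L$. Consider $\Psi(r,W)=r^2\Phi_I(W/r)$ with $0<r\le1$ and $Q=W/r\in[0,1]^{K_I}$. Its first derivatives are $r\nabla\Phi_I$ and $2r\Phi_I-r\langle\nabla\Phi_I,Q\rangle$. Its second derivatives are

$$
\nabla^2\Phi_I,\qquad\nabla\Phi_I-\nabla^2\Phi_I\,Q,\qquad2\Phi_I-2\langle\nabla\Phi_I,Q\rangle+Q^\top\nabla^2\Phi_I\,Q,
$$

all evaluated at $Q$. The first derivatives are bounded by $C$ and the second by $C/\tau_I$. Now

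$$
L=\sum_I\alpha_I\big[\Psi(r_I,W_I)-r_I\langle\pi_I,W_I\rangle\big],
$$

where $r_I$ and $W_I$ are fixed polynomials. For the counts of any admissible pair, it follows that throughout $\Pi_n$,

$$
|L|+\|\nabla_\pi L\|\le C\bar\alpha,\qquad\|\nabla^2_\pi L\|\le C\bar\alpha n^{1/6}.\tag{8}
$$

**One simulation.** Write $L_t=L(\pi_t,k(t))$ and $\Delta_t=\pi_{t+1}-\pi_t$. Update (1) uses only earlier payoffs, and $I$ is visited with conditional probability $r_I(\pi_t)$. Hence

$$
\mathbb E[\Delta_{t,I}\mid\mathcal F_t]=\lambda_Id_I+\lambda_I\big[\nabla\Phi_I(q_I(t))-\nabla\Phi_I(Q_I(\pi_t))\big].\tag{9}
$$

If $(\pi_t,k(t))$ is admissible, define

$$
\zeta_t=\big\langle\nabla_\pi L(\pi_t,k(t)),\ \Delta_t-\mathbb E[\Delta_t\mid\mathcal F_t]\big\rangle,
$$

and otherwise put $\zeta_t=0$. Admissibility at time $t$ is $\mathcal F_t$-measurable, so the $\zeta_t$ are martingale differences with $|\zeta_t|\le C\bar\alpha^2$.

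Work on the event of Lemma 3, with $n/2\le t<n$. We update the profile first and the counts second. By Taylor's formula, $L_{t+1}-L_t$ is at most $DL[f]+\zeta_t$ plus three errors.

1. The second term of (9) contributes at most $C\bar\alpha^2n^{1/6}\cdot P^3n^{-1/3+2H\delta}$, by (8), Lemma 3 and $\|\nabla^2\Phi_I\|\le n^{1/6}$.
2. The Taylor remainder is at most $C\bar\alpha^3n^{1/6}$, which is of smaller order than the first error.
3. Raising a count lowers $\alpha_I$, which cannot increase $L$ because $\phi_I\ge0$. It lowers $\tau_I$, which cannot increase $\Phi_I$ because the derivative in $\tau_I$ is a nonnegative multiple of an entropy. It lowers $\gamma_I$ by at most $g/k_I$, which increases $\Phi_I$ by at most $Cg/k_I$. The total is at most $Cg\bar\alpha P/n$.

Together with Lemma 2, this gives

$$
L_{t+1}\le(1-\underline\lambda/2)L_t+\zeta_t+E,\qquad E=CP^5A_H^2\,n^{-1/6+2H\delta}+CgP^2A_H/n.\tag{10}
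$$

**Iteration.** Apply (10) from $t_0=\lceil n/2\rceil$ to $n-1$:

$$
L_n\le(1-\underline\lambda/2)^{n-t_0}L_{t_0}+\sum_{t=t_0}^{n-1}(1-\underline\lambda/2)^{n-1-t}\zeta_t+\frac{2E}{\underline\lambda}.
$$

Since $n\underline\lambda\ge cn^\delta$, the first term decays faster than any power of $n$.

The weights in the sum are deterministic, and their squares add up to at most $2/\underline\lambda$. By the Azuma–Hoeffding inequality, the sum is at most $C\bar\alpha^2n^\delta/\sqrt{\underline\lambda}$, except with probability $e^{-n^{2\delta}/2}$. This bound is at most $CE/\underline\lambda$, because $n^\delta\sqrt{\underline\lambda}\le n^{-1/2+2H\delta}$.

Thus $L_n\le CE/\underline\lambda$ with probability at least $1-Ce^{-n^\delta}$. All summands of $L_n$ are nonnegative and $\alpha_Ir_I^2\ge A_1p^2$. At time $n$, every node therefore satisfies

$$
\begin{aligned}
\phi_I\le\frac{CP^3E}{A_1^2}&\le CP^8n^{-1/6+(4H-2)\delta}+CgP^5n^{-2\delta}\\
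&\le Cn^{-1/6+4H\delta}+Cg\,n^{-3\delta/4}.
\end{aligned}\tag{11}
$$

Here we used $A_H/A_1=n^{(H-1)\delta}$, $A_H/(nA_1^2)=n^{-2\delta}$ and $P\le n^{\delta/4}$.

**Fixed exploration.** If $g=0$, then $\gamma_I=\gamma$, and part 1 follows from (6) and (11).

**Convergence.** For the parameters of part 2, the decay exponents in (11) are $1/150$ and $3/(100H)$. Both exceed $\kappa$. Admissibility also gives

$$
\gamma_I\le Cn^{-g(1-2Hg)}\le Cn^{-0.99g}\le Cn^{-\kappa}.
$$

By (6), $\mathrm{Reg}(\pi_n)\le Cn^{-\kappa}$. The failure probabilities are summable in $n$, so the Borel–Cantelli lemma and Lemma 1 give the almost sure rate.

Now take a convergent subsequence of $(\pi_n)$, and pass to a further subsequence along which the conditional distributions on all information sets converge. Each $\pi_n$ is completely mixed, so the limiting profile and beliefs form a consistent assessment (Kreps and Wilson 1982). Action values are continuous functions of the profile and the beliefs. Since $\mathrm{Reg}(\pi_n)\to0$, no deviation at a single information set is profitable in the limit. In a finite game with perfect recall, a consistent assessment with this property is a sequential equilibrium (Hendon, Jacobsen, and Sloth 1996). This proves part 2.

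**Concentration.** Since $z\ge1$, it suffices to treat $\xi\ge2$. Write $\|\cdot\|_\xi$ for the $L^\xi$ norm. Part 2 and Lemma 1 give $\|u(\pi_t)-v\|_\xi\le C_\xi t^{-\kappa}$. If $X_t$ is the payoff of simulation $t$, the variables $X_t-u(\pi_t)$ are bounded martingale differences. The Azuma–Hoeffding and Minkowski inequalities then yield

$$
\|n\overline X_n-nv\|_\xi\le C_\xi\sqrt n+C_\xi\sum_{t\le n}t^{-\kappa}\le C'_\xi\, n^{1-\kappa}.
$$

Markov's inequality proves part 3 with $\beta=(C'_\xi)^\xi$. ∎

## Appendix C: Proof of Proposition 1

We use two games in which player 2 has no choices and player 1 observes the history. Action values are then defined for every profile. At each stage $h<H$, player 1 either stops, with payoff $1-h/(2H)$, or continues. After continuing $H-1$ times, the player reaches a last node with two actions and Bernoulli payoffs. Their means are $(1/2,1/4)$ in the first game and $(1/4,1/2)$ in the second.

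Suppose that a procedure achieves the stated rate in both games. At every stage $h<H$, continuing is worse than stopping by at least $1/(2H)$. Simulation $n$ therefore reaches the last node with conditional probability at most $(2H\,\mathrm{Reg}(\pi_n))^{H-1}$. Since $\kappa(H-1)>1$, these probabilities are almost surely summable. By the conditional Borel–Cantelli lemma, the last node is visited only finitely often.

In the first game, the probability that $\pi_n$ assigns to the first action of that node tends to one almost surely. Hence, for some $m$, there is positive probability that this convergence holds and that the node is never visited after simulation $m$.

The games differ only in the payoffs at that node, and each visit contributes a likelihood ratio of at least $1/2$. The probability of the same event in the second game is thus at least $2^{-m}$ times its probability in the first, and so it is positive. On this event, the local regret at the last node of the second game tends to $1/4$, a contradiction. ∎
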